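# The decidability frontier for linear-time logics of distributed knowledge with perfect recall or no learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear temporal logic with distributed knowledge operators for a fixed finite family of coalitions, without common knowledge, in systems whose agents have perfect recall, no learning, or both. A *fork* is a member of the family contained in two incomparable members. For synchronous systems we prove a dichotomy. If there is no fork, satisfiability is decidable and the natural axioms are complete. If there is a fork, satisfiability is $\Sigma^1_1$-complete, so there is no recursive axiomatization. Without synchrony, the individual knowledge of two agents and the distributed knowledge of one coalition containing them already give $\Sigma^1_1$-completeness.

**Keywords:** distributed knowledge, temporal epistemic logic, perfect recall, decision procedure, completeness

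## 1 Introduction

Epistemic specifications of distributed protocols describe how knowledge changes over time, usually for agents who remember what they have seen. Ajspur, Goranko and Shkatov [1] give a tableau procedure for the static logic with common and distributed knowledge for all coalitions, and list temporal extensions among their further goals. We determine how far such an extension can go when knowledge and time interact.

### 1.1 Logics of knowledge and time

Halpern and Vardi [10–12] classified the logics of individual and common knowledge with time. Under perfect recall, no learning, or both, the linear-time logic of individual knowledge is decidable, with or without synchrony. Halpern, van der Meyden and Vardi [9] axiomatized it. Common knowledge of two agents makes validity $\Pi^1_1$-complete, so we leave common knowledge out.

Distributed knowledge does not appear in that classification. It involves no fixpoint, so one might expect it to behave like individual knowledge. We show that the answer depends on which coalitions may be mentioned.

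Fix a finite family $\mathcal F$ of coalitions. Over synchronous systems with perfect recall, no learning, or both, we prove the following.

- If no member of $\mathcal F$ lies in two incomparable members, the logic is decidable (Theorem 2) and has a simple complete axiomatization (Theorem 3).
- Otherwise, satisfiability is $\Sigma^1_1$-complete (Theorem 4).

Theorem 5 treats systems that need not be synchronous. For families containing all singletons, the resulting classification is the same under all three assumptions on memory.

| Members of $\mathcal F$ besides the singletons | Synchronous systems | Synchrony not assumed |
|---|---|---|
| none | decidable (known) | decidable (known) |
| some, and any two are disjoint or comparable | decidable | $\Sigma^1_1$-complete |
| two that intersect and are incomparable | $\Sigma^1_1$-complete | $\Sigma^1_1$-complete |

In synchronous systems, then, the language with all coalitions is decidable for two agents and not recursively axiomatizable for three. The language with individual knowledge and the distributed knowledge of the whole group is decidable for any number of agents. Both positive statements fail without synchrony as soon as there are two agents.

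### 1.2 Related work and comparison

Goranko and Shkatov [7] give a tableau procedure for coalitional knowledge with linear time, without perfect recall or no learning. Dima, Enea and Guelev [4] show that *model checking* is decidable for an alternating-time logic with distributed knowledge, synchrony and perfect recall. Guelev [8] reduces validity in a fragment of epistemic ATL to validity in CTL with distributed knowledge and perfect recall, and notes the lack of a feasible procedure for the latter. Corollary 2 shows that, over possibly infinite-state systems with three agents, there is no procedure at all. Dima [3] obtains undecidability without common knowledge in a different semantics, where agents observe prescribed atomic propositions. Here, as in [9–12], local states are unconstrained. To our knowledge, the classification above is new.

We use several known ideas. Comparing types on the knowledge of all subcoalitions, and eliminating states with unrealized eventualities, follow [1]. Obtaining intersections of relations from a tree goes back to [5]. Nested sets of possibilities occur in [9] and in the $k$-trees of [14]. Our synchronous lower bound adapts the common knowledge encoding of [12]; see [6] for related results on products of modal logics. Our asynchronous lower bound is in the spirit of the undecidability of intersection for two-tape automata [15].

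The main difficulty on the positive side is that nested coalitions allow unboundedly many steps between runs at no cost in modal depth. We handle each chain of coalitions by a single fixpoint computation. We then show that, without forks, finitely many rounds of these computations suffice.

### 1.3 Structure of the paper

Section 2 fixes syntax and semantics. Section 3 reduces satisfiability to a question about Hintikka words, and Section 4 decides that question. Section 5 proves completeness. Section 6 contains the lower bounds and the classification, and Section 7 lists what remains open.

## 2 Syntax and semantics

### 2.1 Syntax

Let $\Sigma$ be a finite set of agents. A *coalition* is a non-empty subset of $\Sigma$, and $\mathcal F$ is a non-empty family of coalitions. The formulae are given by

$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid D_A\varphi\qquad(A\in\mathcal F).$$

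We define $\Diamond$ and $\Box$ as usual, and write $\widehat D_A$ for $\neg D_A\neg$ and $D_a$ for $D_{\{a\}}$. The *depth* of a formula is the maximal nesting of its operators $D_A$.

**Definition 1.** For $A\in\mathcal F$, let ${\uparrow}A=\{B\in\mathcal F\mid A\subseteq B\}$. A *fork* consists of $A\in\mathcal F$ and two incomparable coalitions $B,C\in{\uparrow}A$.

Thus $\mathcal F$ is fork-free iff every ${\uparrow}A$ is a chain. If $\mathcal F$ contains all singletons, this says that any two members are disjoint or comparable. We put $h=\max_{A\in\mathcal F}|{\uparrow}A|$.

### 2.2 Systems

**Definition 2.** A *system* consists of a non-empty set of *runs* and, for each *point* $(r,n)$ with $r$ a run and $n\in\mathbb N$, a set of true atoms and a *local state* $\ell_a(r,n)$ for each agent $a$. We write $(r,n)\sim_A(r',n')$ if $\ell_a(r,n)=\ell_a(r',n')$ for all $a\in A$.

The formula $D_A\varphi$ holds at a point iff $\varphi$ holds at all $\sim_A$-related points. Temporal operators are evaluated along the current run, and $\mathsf U$ is non-strict. A formula is *satisfiable* in a class of systems if it holds at some point of one of them.

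**Definition 3.** The *history* of $a$ at $(r,n)$ is the sequence $\ell_a(r,0),\dots,\ell_a(r,n)$ with consecutive repetitions omitted. The *future* of $a$ is obtained likewise from $\ell_a(r,n),\ell_a(r,n+1),\dots$. A system

- has *perfect recall* (pr) if $\sim_a$-related points give $a$ the same history, for every $a$;
- has *no learning* (nl) if $\sim_a$-related points give $a$ the same future, for every $a$;
- is *synchronous* if $(r,n)\sim_a(r',n')$ implies $n=n'$, for every $a$.

Throughout, $\mu$ is one of the three *modes* pr, nl and pr+nl. Put $I(n)=[0,n]$, $[n,\infty)$ or $\mathbb N$, respectively. A synchronous system has mode $\mu$ iff, for all coalitions $A$,

$$(r,n)\sim_A(r',n)\quad\text{implies}\quad(r,m)\sim_A(r',m)\text{ for all }m\in I(n).\tag{1}$$

Deleting the first $n$ points of every run preserves synchrony, (1), and truth at the remaining points. In synchronous systems we may therefore assume that a satisfiable formula holds at time $0$.

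*Example 1.* Without synchrony, a coalition may forget although its members do not. Let the local states of $a$ and $b$ evolve as $(0,0),(1,0),(1,1)$ in one run and as $(0,0),(0,1),(1,1)$ in another. Each agent has perfect recall, but at $(1,1)$ the pair does not know who moved first.

## 3 Hintikka words

### 3.1 Types, witnesses and closed sets

Fix a formula $\theta$ of depth $d$. Let $\mathrm{cl}$ consist of its subformulae, together with $\bigcirc(\varphi\,\mathsf U\,\psi)$ for each subformula $\varphi\,\mathsf U\,\psi$.

**Definition 4.** A *type* is a set $\Delta\subseteq\mathrm{cl}$ satisfying the following, for formulae in $\mathrm{cl}$:

- $\neg\varphi\in\Delta$ iff $\varphi\notin\Delta$, and $\varphi\wedge\psi\in\Delta$ iff $\varphi,\psi\in\Delta$;
- $\varphi\,\mathsf U\,\psi\in\Delta$ iff $\psi\in\Delta$ or both $\varphi,\bigcirc(\varphi\,\mathsf U\,\psi)\in\Delta$;
- $D_A\varphi\in\Delta$ implies $\varphi\in\Delta$.

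A type $\Delta'$ *may follow* $\Delta$ if $\bigcirc\varphi\in\Delta\Leftrightarrow\varphi\in\Delta'$ for all $\bigcirc\varphi\in\mathrm{cl}$. A *Hintikka word* is an infinite sequence $w$ of types such that each $w(n+1)$ may follow $w(n)$, and $\varphi\,\mathsf U\,\psi\in w(n)$ implies $\psi\in w(m)$ for some $m\ge n$. The set of Hintikka words is denoted by $\mathcal H$.

Write $\Delta\equiv_A\Delta'$ if the two types contain the same formulae $D_B\varphi$ with $B\subseteq A$. The relation $\equiv_A$ becomes finer as $A$ grows. An *$A$-demand* of $\Delta$ is a formula $\varphi$ with $D_A\varphi\in\mathrm{cl}\setminus\Delta$. Types related by $\equiv_A$ have the same $A$-demands.

**Definition 5.** A word $w'$ is a *witness* for an $A$-demand $\varphi$ of $w(n)$ if:

- in modes pr and pr+nl, $w'(i)\equiv_A w(i)$ for all $i\in I(n)$, and $\varphi\notin w'(n)$;
- in mode nl, $w'(i)\equiv_A w(n+i)$ for all $i$, and $\varphi\notin w'(0)$.

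For $\mathcal D\subseteq\mathcal F$, a set $K$ of words is *$\mathcal D$-closed* if, for all $w\in K$, $n\in\mathbb N$ and $A\in\mathcal D$, every $A$-demand of $w(n)$ has a witness in $K$.

A union of $\mathcal D$-closed sets is $\mathcal D$-closed. Hence every set $L$ has a greatest $\mathcal D$-closed subset, denoted $G_{\mathcal D}(L)$. Define

$$L_0=\mathcal H,\qquad L_{i+1}=\bigcap_{A\in\mathcal F}G_{{\uparrow}A}(L_i).$$

### 3.2 Equivalence of Hintikka words and systems

**Lemma 1.** *If $\theta$ is satisfiable in a synchronous system of mode $\mu$, then some word $w$ with $\theta\in w(0)$ belongs to every $L_i$.*

*Proof.* Assume that $\theta$ holds at time $0$. Each run yields a Hintikka word, listing the members of $\mathrm{cl}$ true at its points. Let $K$ be the set of these words; in mode nl, include their suffixes too. Points related by $\sim_A$ have $\equiv_A$-related types, so (1) shows that $K$ is $\mathcal F$-closed. By induction, $K\subseteq L_i$ for all $i$. ∎

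For the converse we arrange words in a tree. The tree may be infinitely deep, but the absence of forks ensures that a single operator $D_A$ leads through at most $h$ of the levels $L_i$.

**Lemma 2.** *If $\mathcal F$ is fork-free and $\theta\in w(0)$ for some $w\in L_{dh}$, then $\theta$ is satisfiable in a synchronous system of mode $\mu$.*

*Proof.* We build a tree. Each node $x$ carries a *rank* $\rho(x)$, a word $w_x\in L_{\rho(x)}$ and a *birth time* $\beta(x)$. For $n\ge\beta(x)$, put $\Delta(x,n)=w_x(n-\beta(x))$. Each node other than the root also has a *tag* $B\in\mathcal F$ with $w_x\in G_{{\uparrow}B}(L_{\rho(x)})$. The root has word $w$, rank $dh$ and birth time $0$.

For each node $x$ of positive rank, each $n\ge\beta(x)$, each $A\in\mathcal F$ and each $A$-demand of $\Delta(x,n)$, create a child $y$ whose word is a witness for that demand.

1. If $x$ has a tag $B\subseteq A$, choose the witness in $G_{{\uparrow}B}(L_{\rho(x)})$. Give $y$ the rank and tag of $x$.
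2. Otherwise, use $w_x\in L_{\rho(x)}\subseteq G_{{\uparrow}A}(L_{\rho(x)-1})$ and choose the witness in the latter set. Give $y$ rank $\rho(x)-1$ and tag $A$.

Put $\beta(y)=n$ in mode nl, and $\beta(y)=0$ otherwise. The edge $xy$ has *label* $A$ and is *active* at the times in $I(n)$. At each such time $m$, both $\Delta(x,m)$ and $\Delta(y,m)$ are defined, and they are $\equiv_A$-related.

The runs of our system are the nodes. The atoms true at $(x,m)$ are those of $\Delta(x,m)$, or none if $m<\beta(x)$. The local state $\ell_a(x,m)$ consists of $m$ and the connected component of $x$ under the edges that are active at $m$ and whose labels contain $a$. This system is synchronous and satisfies (1). Since paths in a tree are unique, for $A\in\mathcal F$ we have

$$(x,m)\sim_A(y,m)\iff\text{all edges between }x\text{ and }y\text{ are active at }m\text{ and have labels in }{\uparrow}A.\tag{2}$$

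We claim that $(x,m)\sim_A(y,m)$ implies $\rho(y)\ge\rho(x)-h$. The closest common ancestor of $x$ and $y$ has rank at least $\rho(x)$. On the way down from it to $y$, the rank drops only in case 2. Suppose two successive drops occur at edges labelled $B$ and $B'$. The first sets the tag to $B$, so $B\not\subseteq B'$. Both labels lie in the chain ${\uparrow}A$, so $B'\subsetneq B$. There are thus at most $h$ drops, which proves the claim.

Now we show by induction that, for each subformula $\chi$ of $\theta$ of depth $e$,

$$(x,m)\models\chi\iff\chi\in\Delta(x,m),\qquad\text{whenever }\rho(x)\ge eh\text{ and }m\ge\beta(x).$$

The Boolean and temporal cases hold because $w_x$ is a Hintikka word. Let $\chi=D_A\varphi$.

Suppose $\chi\in\Delta(x,m)$ and $(y,m)\sim_A(x,m)$. By (2), $\Delta(y,m)$ is defined and contains $\chi$, hence $\varphi$. By the claim, $\rho(y)\ge(e-1)h$. So $\varphi$ holds at $(y,m)$.

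Suppose instead that $\chi\notin\Delta(x,m)$. Since $\rho(x)\ge1$, a child $y$ was created for this demand. It satisfies $(y,m)\sim_A(x,m)$, $\varphi\notin\Delta(y,m)$ and $\rho(y)\ge(e-1)h$. So $\varphi$ fails at $(y,m)$.

In particular, $\theta$ holds at the root at time $0$. ∎

Lemmas 1 and 2 together give the following.

**Theorem 1.** *Let $\mathcal F$ be fork-free. Then $\theta$ is satisfiable in a synchronous system of mode $\mu$ iff $\theta\in w(0)$ for some $w\in L_{dh}$.*

## 4 Decision procedure for fork-free families

### 4.1 Basic ideas

By Theorem 1, it suffices to compute $G_{\mathcal D}$ on finite representations of sets of words, for a chain

$$\mathcal D=\{A_1\subsetneq\dots\subsetneq A_k\}.$$

Under perfect recall we do this by a construction phase followed by an elimination phase. The states constructed record which views of $A_2$ are possible for $A_1$, which views of $A_3$ are possible in each of those, and so on. With no learning a direct argument is available.

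**Definition 6.** Let $Y$ be a finite set. A *view of level $k+1$* is an element of $Y$. For $1\le j\le k$, a *view of level $j$* is a non-empty set of views of level $j+1$. A *stack* is a tuple $(X_1,\dots,X_{k+1})$ of views of the respective levels with $X_{j+1}\in X_j$ for all $j\le k$. Two stacks are *$j$-siblings* if their first $j$ components coincide.

Given equivalence relations $R_1\supseteq\dots\supseteq R_k$ on a set $Z$ and a map $f:Z\to Y$, define

$$X_{k+1}(z)=f(z),\qquad X_j(z)=\{X_{j+1}(y)\mid y\,R_j\,z\},\qquad s(z)=(X_1(z),\dots,X_{k+1}(z)).\tag{3}$$

**Lemma 3.** *For $1\le j\le k$, the $j$-siblings of $s(z)$ are exactly the stacks $s(y)$ with $y\,R_j\,z$.*

*Proof.* The maps $X_1,\dots,X_j$ are constant on $R_j$-classes, so each such $s(y)$ is a $j$-sibling. Conversely, suppose $X_j(z)\ni Y_{j+1}\ni\dots\ni Y_{k+1}$. Starting from $y_j=z$, choose $y_{l+1}\,R_l\,y_l$ with $X_{l+1}(y_{l+1})=Y_{l+1}$, for $l=j,\dots,k$. Then $y_{k+1}\,R_l\,y_l$ for each such $l$, so $s(y_{k+1})$ is the given sibling. ∎

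### 4.2 Perfect recall

Here $\mu=\mathrm{pr}$. A *type graph* $N$ is a finite directed graph whose nodes are labelled by types, such that along each edge the second label may follow the first. An infinite path, starting at any node, is *good* if its labels form a Hintikka word. Let $L(N)$ be the set of these words.

Prefixing a finite path to a good path gives a good path. Whether a good path starts at a given node is a generalized Büchi non-emptiness test, which takes polynomial time.

**Construction phase.** Given $N$, form all stacks over its set of nodes, and label each stack as its last component. On views of level $k+1$, let $\to$ be the edge relation of $N$. On views of lower level, put

$$X\to X'\quad\text{iff}\quad\text{every }Y'\in X'\text{ has some }Y\in X\text{ with }Y\to Y'.$$

Join two stacks by an edge if $\to$ holds in every component.

**Elimination phase.** Call a set $S$ of stacks *stable* if every $\sigma\in S$ satisfies the following conditions.

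- **(S1)** All $1$-siblings of $\sigma$ belong to $S$.
- **(S2)** For each $j$, the labels of the $j$-siblings of $\sigma$ are $\equiv_{A_j}$-related to its label, and each $A_j$-demand of its label is omitted by the label of some $j$-sibling.
- **(S3)** A good path within $S$ starts at $\sigma$.

Start from all stacks and repeatedly remove a stack violating one of these conditions. No member of a stable set is ever removed, so the result is the greatest stable set. Denote the resulting type graph by $N^{\mathcal D}$.

**Lemma 4.** *In mode pr, $L(N^{\mathcal D})=G_{\mathcal D}(L(N))$.*

*Proof.* Projection to last components gives $L(N^{\mathcal D})\subseteq L(N)$. To see that $L(N^{\mathcal D})$ is $\mathcal D$-closed, take a good path $\sigma_0\sigma_1\cdots$ in $N^{\mathcal D}$ and an $A_j$-demand $\varphi$ at $\sigma_n$. By (S2), some $j$-sibling $\sigma'_n$ of $\sigma_n$ omits $\varphi$.

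If $\sigma'_i$ is a $j$-sibling of $\sigma_i$ and $i>0$, then $\sigma_{i-1}$ has a $j$-sibling $\sigma'_{i-1}$ with an edge to $\sigma'_i$. Indeed, copy the first $j$ components of $\sigma_{i-1}$, and choose the others one by one using the definition of $\to$. We obtain a path $\sigma'_0\cdots\sigma'_n$, which lies in $N^{\mathcal D}$ by (S1). Extend it to a good path by (S3). By (S2), its word is a witness.

For the reverse inclusion, let $K=G_{\mathcal D}(L(N))$. Let $Z$ consist of the pairs $(\pi,n)$, where $\pi$ is a good path of $N$ whose word is in $K$. Put $(\pi,n)\,R_j\,(\pi',n')$ if $n=n'$ and the labels of $\pi$ and $\pi'$ are $\equiv_{A_j}$-related at all positions up to $n$. Apply (3) with $f(\pi,n)=\pi(n)$.

By Lemma 3 and the closedness of $K$, the set $s[Z]$ satisfies (S1) and (S2). Moreover, $X_j(\pi,n)\to X_j(\pi,n+1)$ by downward induction on $j$, because $(\pi',n+1)\,R_j\,(\pi,n+1)$ implies $(\pi',n)\,R_j\,(\pi,n)$. Hence $s(\pi,0)\,s(\pi,1)\cdots$ is a good path with the same word as $\pi$. So $s[Z]$ is stable, and $K\subseteq L(N^{\mathcal D})$. ∎

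### 4.3 No learning

**Lemma 5.** *In modes nl and pr+nl, if $L$ is $\omega$-regular, then $G_{\mathcal D}(L)$ is effectively $\omega$-regular. For fixed $k$, the construction on Büchi automata takes elementary time.*

*Proof.* Let $\Phi_A(L)$ be the set of words in $L$ all of whose $A$-demands have witnesses in $L$. The set of words with a marked position at which a given demand has a witness in $L$ is recognized by an automaton that guesses the witness. Quantifying universally over positions and demands takes Boolean operations and a projection, with two complementations. So $\Phi_A(L)$ is $\omega$-regular [2], at elementary cost.

Put $K_{k+1}=L$ and $K_j=\Phi_{A_j}(K_{j+1})$. Every $\mathcal D$-closed subset of $L$ is contained in each $K_j$. We show by downward induction that $K_j$ is $\{A_j,\dots,A_k\}$-closed, which gives $K_1=G_{\mathcal D}(L)$.

Let $w\in K_j$ have an $A_l$-demand, with $l\ge j$. It has a witness $w'\in K_{j+1}$, by definition if $l=j$ and by induction otherwise. The word $w'$ is letterwise $\equiv_{A_j}$-related to $w$ in mode pr+nl, and to a suffix of $w$ in mode nl. So every $A_j$-demand of $w'$ is also one of $w$ at the corresponding position, with the same witnesses. Hence $w'\in K_j$. ∎

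**Theorem 2.** *If $\mathcal F$ is fork-free, then satisfiability in synchronous systems of mode $\mu$ is decidable. If $\mathcal F$ is a fixed chain, it is decidable in elementary time, and in $(h+1)$-fold exponential time when $\mu=\mathrm{pr}$.*

*Proof.* The set $\mathcal H$ is the language of the type graph consisting of all types and all permitted edges. Languages of type graphs are closed under intersection: take tuples of nodes with a common label. By Lemmas 4 and 5 we can therefore compute $L_{dh}$, and then apply Theorem 1.

If $\mathcal F$ is a chain, then $L_i=G_{\mathcal F}(\mathcal H)$ for all $i\ge1$, so one application of Lemma 4 or 5 suffices. There are exponentially many types, and each of the $h$ levels of views adds one exponential. ∎

## 5 Soundness and completeness of the axioms

### 5.1 Soundness

The system $\mathrm{Ax}_\mu(\mathcal F)$ consists of:

1. propositional tautologies and modus ponens;
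2. the S5 axioms and necessitation for each $D_A$, and $D_A\varphi\to D_B\varphi$ for $A\subseteq B$;
3. distribution and necessitation for $\bigcirc$, and $\bigcirc\neg\varphi\leftrightarrow\neg\bigcirc\varphi$;
4. $\varphi\,\mathsf U\,\psi\leftrightarrow\psi\vee(\varphi\wedge\bigcirc(\varphi\,\mathsf U\,\psi))$;
5. the rule: from $\chi\to(\neg\psi\wedge\bigcirc\chi)$ infer $\chi\to\neg(\varphi\,\mathsf U\,\psi)$;
6. $D_A\bigcirc\varphi\to\bigcirc D_A\varphi$, if $\mu$ includes pr;
7. $\bigcirc D_A\varphi\to D_A\bigcirc\varphi$, if $\mu$ includes nl.

For singleton coalitions these are the systems of [9]. They are sound for synchronous systems of mode $\mu$: items 1–5 are standard, and items 6 and 7 follow from (1).

### 5.2 Completeness

We show that a consistent formula begins a word in every $L_i$. The words come from paths in finite approximations of the canonical model. We use paths that contain every possible finite segment, because such paths realize all eventualities and this property can be passed on to their witnesses.

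Let $Z$ be the set of maximal consistent sets. Put $z^+=\{\varphi\mid\bigcirc\varphi\in z\}\in Z$, and let $R_A$ be the canonical relation of $D_A$. It is an equivalence relation, and $R_B\subseteq R_A$ when $A\subseteq B$. As usual, $\widehat D_A\varphi\in z$ iff $\varphi\in y$ for some $y\,R_A\,z$.

**Lemma 6.** *(a) If $\mu$ includes pr and $y'\,R_A\,z^+$, then $y'=y^+$ for some $y\,R_A\,z$. (b) If $\mu$ includes nl and $y\,R_A\,z$, then $y^+\,R_A\,z^+$.*

*Proof.* (a) It suffices that $\{\varphi\mid D_A\varphi\in z\}\cup\{\bigcirc\psi\mid\psi\in y'\}$ be consistent. If it is not, then $D_A\bigcirc\neg\psi\in z$ for some $\psi\in y'$. By axiom 6, $D_A\neg\psi\in z^+$, so $\neg\psi\in y'$, a contradiction.

(b) If $D_A\varphi\in z^+$, then $D_A\bigcirc\varphi\in z$ by axiom 7. Hence $\varphi\in y^+$. ∎

Consider finite directed graphs in which every node has a successor. A strongly connected component is *terminal* if no edge leaves it. An infinite path is *generic* if it enters a terminal component and contains every finite path of that component as a segment.

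Each such segment then occurs infinitely often. Every node starts a generic path, and adding or removing a finite prefix preserves genericity.

**Lemma 7.** *Let $p:N'\to N$ be a homomorphism of such graphs. Suppose that, for every node $y$ of $N'$, every edge leaving $p(y)$ lifts to an edge leaving $y$. Then every generic path from $p(y)$ lifts to a generic path from $y$.*

*Proof.* Call a finite path of $N'$ *$l$-complete* if it contains all paths of length at most $l$ of some terminal component. Every node starts an $l$-complete path. Fix a node $x$ of the terminal component entered by the given generic path.

There is a finite path $\pi_l$ from $x$ that has an $l$-complete lift from every node above $x$. To construct it, treat those nodes in turn. Lift the path constructed so far from the current node, append an $l$-complete path to the lift, and append its projection to the path in $N$. The lifts obtained earlier can be extended, and remain $l$-complete.

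Each $\pi_l$ stays in the terminal component of $x$, so it occurs infinitely often in the given path. Lift the given path arbitrarily up to an occurrence of $\pi_1$, and use a $1$-complete lift there. Do the same for a later occurrence of $\pi_2$, and so on. The resulting path is generic. ∎

A subset of $Z$ is *definable* if it has the form $\{z\mid\alpha\in z\}$ for a formula $\alpha$. A map on $Z$ is definable if it has finite range and definable fibres. An example is $f_0(z)=z\cap\mathrm{cl}$, whose values are types.

**Definition 7.** A *chart* is a finite directed graph with a non-empty definable set $Z_x$ for each node $x$, such that:

- **(C1)** every edge $x\to x'$ is *realized*: some $z\in Z_x$ has $z^+\in Z_{x'}$;
- **(C2)** for every $z\in Z_x$ there is an edge $x\to x'$ with $z^+\in Z_{x'}$.

A chart *decides* a map $f$ if $f$ is constant on each $Z_x$. If it decides $f_0$, we label its nodes with the corresponding types.

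The non-empty fibres of a definable map, with all realized edges, form a chart deciding that map. We call it the *fibre chart*.

**Lemma 8.** *Let $\mathcal F$ be fork-free. For every $i$ there is a definable map $f_i$, determining $f_0$, such that the word of every generic path in every chart deciding $f_i$ belongs to $L_i$.*

*Proof.* Let $i=0$. By (C1), each label along a path may follow the preceding one. Suppose that $\varphi\,\mathsf U\,\psi$ occurs on a generic path and $\psi$ does not occur from that position on. Then the terminal component has a node containing $\varphi\,\mathsf U\,\psi$ and no node containing $\psi$. Let $\chi$ define the union of the sets $Z_x$ over this component. By (C2), every maximal consistent set containing $\chi$ contains $\neg\psi\wedge\bigcirc\chi$. So $\chi\to(\neg\psi\wedge\bigcirc\chi)$ is provable, and rule 5 gives a contradiction.

Suppose that $f_i$ is given. For a chain $\mathcal D=\{A_1\subsetneq\dots\subsetneq A_k\}$ in $\mathcal F$, define $s$ by (3), using $f_i$ and the relations $R_{A_j}$. The map $s$ is definable: if $\alpha$ defines the fibre of $Y$ under $X_{j+1}$, then $Y\in X_j(z)$ iff $\widehat D_{A_j}\alpha\in z$.

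Let $K$ be the set of words of generic paths in charts deciding $s$. Since $s$ determines $f_i$, we have $K\subseteq L_i$. We shall show that $K$ is $\mathcal D$-closed, so that $K\subseteq G_{\mathcal D}(L_i)$. We can then take $f_{i+1}$ to be the tuple of the maps $s$ for all the chains ${\uparrow}A$.

Let $N$ be a chart deciding $s$, and let $A\in\mathcal D$. By Lemma 3, the set $S_x=\{s(y)\mid y\,R_A\,z\}$ is the same for all $z\in Z_x$. Define a graph $N'$ on the pairs $(x,\sigma)$ with $\sigma\in S_x$, and put

$$Z_{(x,\sigma)}=\{y\mid s(y)=\sigma\text{ and }y\,R_A\,z\text{ for some }z\in Z_x\}.$$

These sets are non-empty and definable. The type determined by $\sigma$ is $\equiv_A$-related to the label of $x$. Draw an edge $(x,\sigma)\to(x',\sigma')$ if $x\to x'$ and there are $z,y$ with

$$z\in Z_x,\quad z^+\in Z_{x'},\quad y\,R_A\,z,\quad y^+\,R_A\,z^+,\quad s(y)=\sigma,\quad s(y^+)=\sigma'.$$

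Then (C1) holds for $N'$. We record two further properties.

*Forward lifting.* Suppose $\mu$ includes nl. By Lemma 6(b), (C2) for $N$ gives (C2) for $N'$, so $N'$ is a chart deciding $s$. Given an edge $x\to x'$ realized by $z$, and $\sigma\in S_x$, choose $y\,R_A\,z$ with $s(y)=\sigma$. Then $(x,\sigma)\to(x',s(y^+))$. Hence Lemma 7 applies to the projection $N'\to N$.

*Backward lifting.* Suppose $\mu$ includes pr. Given an edge $x\to x'$ realized by $z$, and $\sigma'\in S_{x'}$, choose $y'\,R_A\,z^+$ with $s(y')=\sigma'$. Lemma 6(a) gives $y\,R_A\,z$ with $y^+=y'$. Then $(x,s(y))\to(x',\sigma')$.

Now let $x_0x_1\cdots$ be a generic path of $N$, and let $\varphi$ be an $A$-demand at $x_n$. Choose $\sigma_n\in S_{x_n}$ whose type omits $\varphi$.

- In mode nl, lift $x_nx_{n+1}\cdots$ to a generic path of $N'$ from $(x_n,\sigma_n)$.
- In mode pr+nl, do the same, and prefix a backward lift of $x_0\cdots x_n$ ending at $(x_n,\sigma_n)$.
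- In mode pr, take that backward lift alone. Its second components form a path in the fibre chart of $s$. Extend it to a generic path of that chart.

In each case, the word of the resulting path is a witness belonging to $K$. ∎

**Theorem 3.** *If $\mathcal F$ is fork-free, then $\mathrm{Ax}_\mu(\mathcal F)$ is sound and complete for synchronous systems of mode $\mu$.*

*Proof.* Let $\theta$ be consistent, and choose $z\in Z$ containing it. In the fibre chart of $f_{dh}$, take a generic path from the fibre of $z$. By Lemma 8, its word $w$ is in $L_{dh}$, and $\theta\in w(0)$. By Lemma 2, $\theta$ is satisfiable. ∎

## 6 Complexity

Satisfiability is in $\Sigma^1_1$ for every class considered here. To see this, start with a run satisfying $\theta$ at some point, and repeatedly add one refuting run for each false subformula $D_A\varphi$ at each point. The resulting subsystem is countable and preserves the truth of subformulae, the mode, and synchrony. The existence of a countable system together with a correct truth assignment is a $\Sigma^1_1$ condition.

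For hardness we use the *recurring tiling problem*, which is $\Sigma^1_1$-complete by Harel [13]. An instance consists of a finite set $T$, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, and $t_0\in T$. A solution is a map $\tau:\mathbb N^2\to T$ such that

$$(\tau(i,j),\tau(i+1,j))\in\mathit{Hor},\qquad(\tau(i,j),\tau(i,j+1))\in\mathit{Ver}$$

for all $i,j$, and $\tau(0,j)=t_0$ for infinitely many $j$.

### 6.1 Forks

In a fork, the smallest coalition can take over the role that common knowledge plays in [12]: it constrains every run reached by alternating the other two relations.

**Theorem 4.** *If $\mathcal F$ has a fork, then satisfiability in synchronous systems of mode $\mu$ is $\Sigma^1_1$-complete, already for formulae of depth $2$.*

*Proof.* Let $A\subseteq B\cap C$ be a fork. We use atoms $e$ and $p_t,q_t$ for $t\in T$. Let $\chi$ be the conjunction of the following:

1. exactly one $p_t$ holds, and exactly one $q_t$ holds;
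2. $p_t\to D_Bp_t$ and $q_t\to D_Cq_t$, for each $t$;
3. $p_t\to\bigcirc\bigvee_{(t,t')\in\mathit{Ver}}p_{t'}$ for each $t$, and likewise for $q_t$;
4. $e\to\bigcirc e$ and $\neg e\to\bigcirc\neg e$;
5. $e\to\bigvee_{(t,t')\in\mathit{Hor}}(p_t\wedge q_{t'})$ and $\neg e\to\bigvee_{(t,t')\in\mathit{Hor}}(q_t\wedge p_{t'})$;
6. $\widehat D_Be\wedge\widehat D_C\neg e$.

Put $\theta=e\wedge D_A\Box\chi\wedge\Box\Diamond p_{t_0}$.

Suppose $\tau$ is a solution. Take runs $r_i$, for $i\in\mathbb N$. At $(r_i,j)$, let the $p$-tile be $\tau(2\lceil i/2\rceil,j)$, let the $q$-tile be $\tau(2\lfloor i/2\rfloor+1,j)$, and let $e$ hold iff $i$ is even. Choose $b\in B\setminus C$ and $c\in C\setminus B$. Give $b$ the local state $(j,\lceil i/2\rceil)$, give $c$ the local state $(j,\lfloor i/2\rfloor)$, and give all other agents the local state $j$. This system is synchronous and satisfies pr and nl. The formula $\chi$ holds everywhere, and $\theta$ holds at $(r_0,0)$.

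Conversely, suppose $\theta$ holds on a run $r_0$, and count time from that point. Fix $n$. Put $m=n$ if $\mu=\mathrm{pr}$, and $m=0$ otherwise. Using item 6, choose $r_1,r_2,\dots$ such that:

- for even $i$, $(r_{i+1},m)\sim_C(r_i,m)$ and $e$ fails at $(r_{i+1},m)$;
- for odd $i$, $(r_{i+1},m)\sim_B(r_i,m)$ and $e$ holds at $(r_{i+1},m)$.

The choice can always be continued. Indeed, $A\subseteq B\cap C$ gives $(r_i,m)\sim_A(r_0,m)$. By (1), the same holds at time $0$, so $\chi$ holds all along $r_i$.

By item 4, $e$ holds throughout the even runs and fails throughout the odd ones. By (1), consecutive runs are related as above at all times $j\le n$. For such $j$, let $\tau_n(i,j)$ be the $p$-tile of $(r_i,j)$ when $i$ is even, and its $q$-tile when $i$ is odd. Items 2, 3 and 5 show that $\tau_n$ correctly tiles $\mathbb N\times[0,n]$. Its first column consists of the $p$-tiles of $r_0$.

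By König's lemma, there is a tiling of $\mathbb N^2$ whose first column is the whole sequence of $p$-tiles of $r_0$. This column contains $t_0$ infinitely often. ∎

### 6.2 Systems without synchrony

We now exploit Example 1. Two agents each read a word. One interleaving of their steps checks the tiling conditions between the words, and other interleavings check that the words are equal.

**Theorem 5.** *Suppose $\mathcal F$ contains $\{a\}$, $\{b\}$ and a coalition $A\supseteq\{a,b\}$, where $a\ne b$. Then satisfiability in the class of all systems of mode $\mu$ is $\Sigma^1_1$-complete.*

*Proof.* Let $\Omega=T\cup\{\rhd,\#\}$. For $i\in\{a,b\}$, take atoms $q^i$ and $p^i_\sigma$ for $\sigma\in\Omega$. The *display* of $i$ at a point is the list of truth values of the formulae $D_iq^i$ and $D_ip^i_\sigma$. It depends only on the local state of $i$.

The *display sequence* of $i$ on an interval of a run lists its displays there, without consecutive repetitions. It is determined by the list of local states on that interval without consecutive repetitions.

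We use these abbreviations:

- $[\sigma]_i$, read "$i$ shows $\sigma$", says that $D_ip^i_\sigma$ holds and no other $D_ip^i_{\sigma'}$ holds;
- $\mathit{tile}_i=\bigvee_{t\in T}[t]_i$;
- $\mathit{stay}_i$ says that the display of $i$ is the same at the next point;
- $\mathit{tick}_i=(D_iq^i\leftrightarrow\bigcirc\neg D_iq^i)$ and $\mathit{both}=\mathit{tick}_a\wedge\mathit{tick}_b$.

Let $\mathit{step}$ be the disjunction of

$$\begin{aligned}
&\text{(I)}&&\mathit{both}\wedge\bigvee_{(t,t')\in\mathit{Ver},\ (t,t'')\in\mathit{Hor}}\big([t]_a\wedge[t']_b\wedge\bigcirc[t'']_b\big),\\
&\text{(II)}&&[\#]_a\wedge\mathit{tile}_b\wedge\mathit{stay}_a\wedge\mathit{tick}_b\wedge\bigcirc[\#]_b,\\
&\text{(III)}&&[\#]_a\wedge[\#]_b\wedge\mathit{both}\wedge\bigcirc\mathit{tile}_a.
\end{aligned}$$

With one more atom $\mathit{end}$, define

$$\begin{aligned}
\mathit{main}={}&[\rhd]_a\wedge[\rhd]_b\wedge\mathit{stay}_a\wedge\mathit{tick}_b\wedge\Box\Diamond([\#]_a\wedge\bigcirc[t_0]_a)\\
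&\wedge\bigcirc\big([\#]_b\wedge\mathit{both}\wedge\bigcirc([\#]_a\wedge\mathit{tile}_b\wedge\Box\,\mathit{step})\big),\\
\mathit{copy}={}&\mathit{both}\wedge\bigvee_{\sigma\in\Omega}([\sigma]_a\wedge[\sigma]_b),\\
\mathit{guard}={}&\Diamond\,\mathit{end}\to\Big([\rhd]_b\wedge\bigcirc\Box\neg[\rhd]_b\wedge\big(\mathit{copy}\ \mathsf U\ (\mathit{stay}_a\ \mathsf U\ (\mathit{end}\wedge\bigcirc\Box\neg\mathit{end}))\big)\Big),\\
\theta={}&\mathit{main}\wedge\widehat D_A\Box\,\mathit{copy}\wedge D_a\,\mathit{guard}\wedge\bigcirc\bigcirc\Box\widehat D_A\,\mathit{end}.
\end{aligned}$$

*From a model to a solution.* Suppose $\theta$ holds at $(r,n_0)$. From time $n_0+2$ on, the disjuncts of $\mathit{step}$ occur in the pattern $\mathrm{II},\mathrm{III},(\mathrm I^+,\mathrm{II},\mathrm{III})^\omega$. The recurrence conjunct of $\mathit{main}$ excludes an infinite block of I's. So the display sequences of $a$ and $b$ from $n_0$ on show words

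$$u=\rhd\,\#\,x_1\,\#\,x_2\,\#\cdots,\qquad v=\rhd\,\#\,y_0\,\#\,y_1\,\#\cdots,$$

where the $x_j$ and $y_j$ are non-empty words over $T$. We have $|y_0|=1$ and $|y_j|=|x_j|+1$ for $j\ge1$. Indexing letters from $0$, we also have

$$(x_j[i],y_j[i])\in\mathit{Ver},\qquad(x_j[i],y_j[i+1])\in\mathit{Hor}\qquad(i<|x_j|).$$

Infinitely many $x_j$ begin with $t_0$. If $u=v$, then $x_{j+1}=y_j$ for all $j$, and $\tau(i,j)=y_{i+j}[i]$ is a solution. It remains to prove $u=v$.

Suppose $\mu$ includes nl. Some point $\sim_A$-related to $(r,n_0)$ satisfies $\Box\,\mathit{copy}$. Both agents have the same futures there as at $(r,n_0)$, so $u=v$.

Suppose $\mu=\mathrm{pr}$. Fix $n\ge n_0+2$, and choose $(r',m)\sim_A(r,n)$ satisfying $\mathit{end}$. The histories of $a$ at these points coincide. So for some $m_0\le m$, its history at $(r',m_0)$ equals its history at $(r,n_0)$. Consequently $\mathit{guard}$ holds at $(r',m_0)$, and so does its antecedent. Also, $a$ has the same display sequence on $[m_0,m]$ in $r'$ as on $[n_0,n]$ in $r$. Let $k$ be the length of that sequence.

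Agent $b$ has the same display sequence on $[0,m]$ in $r'$ as on $[0,n]$ in $r$. Its last entry showing $\rhd$ is the display at time $m_0$ in $r'$, and at time $n_0$ in $r$. Hence the display sequences of $b$ on $[m_0,m]$ and $[n_0,n]$ also coincide.

By $\mathit{guard}$, there are $m_0\le m_1\le m_2$ such that, in $r'$, $\mathit{copy}$ holds on $[m_0,m_1)$, $\mathit{stay}_a$ holds on $[m_1,m_2)$, and $\mathit{end}$ never holds after $m_2$. Thus $m\le m_2$ and $k=\min(m,m_1)-m_0+1$. At the first $k-1$ points from $m_0$, both agents show the same symbol and tick. So $u$ and $v$ agree on their first $k-1$ letters. As $n$ grows, $k$ is unbounded, and therefore $u=v$.

*From a solution to a model.* Given $\tau$, let $y_j=\tau(0,j)\,\tau(1,j-1)\cdots\tau(j,0)$ and $w=\rhd\#y_0\#y_1\#\cdots$. The local states of $a$ and $b$ are positions $k$ and $l$ in $w$. All other agents have a constant local state. Let $p^a_\sigma$ hold iff $w[k]=\sigma$, and let $q^a$ hold iff $k$ is odd. Define the atoms of $b$ in the same way from $l$. There are three kinds of runs.

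- The main run starts with $(0,0),(0,1),(1,2)$. Afterwards $b$ advances at every step. So does $a$, except when $a$ shows $\#$ and $b$ shows a tile. This run satisfies $\mathit{main}$ at time $0$, and its points from time $2$ on have $1\le k\le l$.
- The diagonal run is $(0,0),(1,1),(2,2),\dots$. It satisfies $\Box\,\mathit{copy}$.
- For each point $(k,l)$ of the main run from time $2$ on, a further run goes diagonally from $(0,0)$ to $(k,k)$, advances $b$ alone to $(k,l)$, and then advances both agents forever. The atom $\mathit{end}$ holds on this run exactly at $(k,l)$.

The atom $\mathit{end}$ holds nowhere else. On every run, each of $a$ and $b$ passes through $0,1,2,\dots$ in order, so the system satisfies pr and nl. On a run of the third kind, $a$ is in state $0$ only at time $0$, where $\mathit{guard}$ holds. On the other runs, $\mathit{guard}$ holds vacuously. So $\theta$ holds at the start of the main run. ∎

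### 6.3 The classification

We use two results of Halpern and Vardi [10–12], tabulated in [9]. In each mode $\mu$, the linear-time logic of individual knowledge is decidable over all systems of that mode. With two agents, it is not elementary over the synchronous systems of that mode.

**Corollary 1.** *Fix $\mathcal F$ and $\mu$.*

1. *In synchronous systems of mode $\mu$, satisfiability is elementary if $\mathcal F$ is a chain; decidable but not elementary if $\mathcal F$ is fork-free and not a chain; and $\Sigma^1_1$-complete if $\mathcal F$ has a fork.*
2. *For these systems, $\mathrm{Ax}_\mu(\mathcal F)$ is complete iff $\mathcal F$ is fork-free. Otherwise the valid formulae are not recursively enumerable.*
3. *If $\mathcal F$ contains all singletons, then satisfiability in all systems of mode $\mu$ is decidable when $\mathcal F$ has no other member, and is $\Sigma^1_1$-complete otherwise.*

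*Proof.* Only the non-elementary bound needs a further argument. Let $B,C\in\mathcal F$ be incomparable. By (1), they behave in any synchronous system of mode $\mu$ as two individual agents of that mode. Conversely, any such two-agent system can be simulated by giving its local states to some $b\in B\setminus C$ and $c\in C\setminus B$, and giving all other agents only the time. So the two-agent logic embeds. The rest follows from Theorems 2–5 and the cited decidability result. ∎

### 6.4 Branching time

Give each point an environment state as well. The environment state and the local states form the *global state*, which determines the true atoms. Add a path quantifier $\forall$: the formula $\forall\varphi$ holds at $(r,n)$ if $\varphi$ holds at $(r',n)$ for every run $r'$ of the system with the same global states as $r$ up to time $n$. This gives CTL\* with distributed knowledge.

**Corollary 2.** *Consider synchronous systems with perfect recall. If $\mathcal F$ is fork-free, satisfiability in this semantics is decidable. If $\mathcal F$ has a fork, satisfiability is $\Sigma^1_1$-hard already for the CTL fragment, whether or not the set of runs is required to be limit closed.*

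*Proof.* Add an agent $\varepsilon$ and put $E=\Sigma\cup\{\varepsilon\}$. If $\mathcal F$ is fork-free, so is $\mathcal F\cup\{E\}$. Translate $\forall$ as $D_E$, and each atom $p$ as $D_Ep$.

A model of a formula gives a model of its translation when $\varepsilon$ is given the sequence of global states so far as its local state. Conversely, in a model of the translation, take the state of $\varepsilon$ as the environment state, and make $p$ true where $D_Ep$ holds. By (1), $\sim_E$ is then equality of global histories, so we obtain a model of the original formula. Theorem 2 now applies.

For hardness, replace $\bigcirc,\Box,\Diamond$ by $\forall\bigcirc,\forall\Box,\forall\Diamond$ in the formula of Theorem 4. The argument from a model to a tiling is unchanged, since the universal path formulae apply to each chosen run. In the model built from a tiling, take $(i,j)$ as the environment state at $(r_i,j)$. There is then no branching, the set of runs is limit closed, and the new formula holds. ∎

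## 7 Concluding remarks

In synchronous systems with perfect recall or no learning, one condition on the family of coalitions determines both decidability and completeness of the natural axioms. The full coalitional language of [1] cannot be given a decision procedure over these systems for three or more agents, even after common knowledge is removed. Its restrictions to hierarchies of teams, where two teams are always nested or disjoint, can.

Three questions are not settled here. We have not determined the exact complexity for each fixed chain. Without synchrony, our classification is complete only for families containing all singletons. Finally, the decidability result of Corollary 2 lets path quantifiers range over an arbitrary set of runs, and we have not proved it for limit-closed systems.
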